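# The price of concavity in spline envelope fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A frontier curve can be estimated by the spline of degree $p\ge2$ that covers the data with the least area. Daouia, Noh and Park showed that monotonicity and concavity can be added to the cubic fit at no asymptotic cost when the frontier is smooth, with strictly positive slope and strictly negative second derivative. We ask what the constraints cost when they are correct but may bind. We study the worst-case $L_1$ risk when the $r$th derivative of the frontier lies in an $L_q$ ball, $2\le r\le p+1$, and the density behaves like the power $\gamma-1$ of the distance to the frontier.

On quasi-uniform knots, the monotone fit attains the minimax rate $n^{-r/(r\gamma+1)}$. For $r\ge3$, adding concavity replaces $r$ by exactly $r-1/q$ in this rate, even if an oracle picks the number of knots. For the tuning-free concave fit whose knots are the DEA points, $r$ is replaced by exactly $\min(r-1/q,2)$, provided $\gamma\ge1/2$. With uniform inputs and errors and a piecewise linear frontier having a corner, this smoothed version of DEA has risk of order $n^{-1/2}$, whereas DEA itself has risk $O(n^{-2/3})$. A two-step concave envelope, which is no longer a spline on the given knots, recovers the minimax rate.

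*AMS subject classification:* 62G05, 62G20, 41A15, 41A29

*Key words:* Boundary curve; Concavity; Data envelopment analysis; Knot selection; Minimax rate; One-sided approximation; Polynomial spline.

## 1 Introduction

The upper boundary of a cloud of input-output pairs describes the best practice of an industry, and economic theory often requires it to be nondecreasing and concave. The standard estimator with this shape is the polygon produced by data envelopment analysis (DEA); see Korostelev *et al.* (1995) and Gijbels *et al.* (1999). Smoother boundaries can be estimated faster by piecewise or local polynomials (Härdle *et al.* (1995), Hall *et al.* (1998), Jirak *et al.* (2014)), but these methods ignore the shape.

Daouia, Noh and Park (2013) combine smoothness and shape. They minimize the area under a monotone, or monotone and concave, spline that lies above the data. For a frontier $\varphi$ with a bounded derivative of order $p+1$, they bound the uniform error of the unconstrained fit. They transfer this bound to the constrained fits by showing that the constraints are eventually inactive when $\varphi'>0$ and, for the concave cubic fit, $\varphi''<0$. Their simulations of the concave fit use the DEA points as knots, a choice that lies outside their theory.

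A constraint changes the estimate only when it binds. In this article we ask whether a correct shape constraint is still harmless in that case. We measure the error by the area between the estimate and the frontier, which is the loss that matches the fitting criterion.

There are good reasons to expect no harm. In regression, convex spline estimators attain the optimal rates over Hölder classes (Wang and Shen (2013)). In approximation theory, a function with an integrable $r$th derivative can be approximated in $L_1$ to order $k^{-r}$ by splines with $k$ equally spaced knots. This order survives if the spline must preserve monotonicity or concavity (Kopotun *et al.* (2008), building on DeVore (1977) and Beatson (1981)). It also survives if the spline must lie above the function (see Hu *et al.* (1997)).

A constrained envelope has to meet both requirements at once, and here the two shapes behave differently. We show that monotonicity costs nothing in rate, while concavity costs exactly $1/q$ derivatives over an $L_q$ Sobolev ball. For $r\ge3$ and $q<\infty$, a correct concavity constraint therefore slows the estimator by a power of $n$, however the number of quasi-uniform knots is chosen. No selection of knots among the DEA points avoids this loss, and using all of them can give a slower rate than DEA itself.

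The closest $L_1$ results that we know concern linear programming estimators built from kernels, without monotonicity or concavity. They are optimal up to logarithms for Lipschitz frontiers and for periodic frontiers with a Hölder derivative (Girard *et al.* (2005), Nazin and Girard (2014)). Our worst-case bounds have no logarithmic factors and hold for every degree $p\ge2$.

Section 2 defines the estimators and solves the underlying approximation problem. Section 3 gives the rates of convergence. Section 4 constructs a concave envelope that avoids the loss, and Section 5 concludes. The proofs are in the Appendix.

## 2 Shape-constrained spline envelopes

Let $(x_i,y_i)$, $1\le i\le n$, be independent and identically distributed, with $x_i\in[0,1]$ and $0\le y_i\le\varphi(x_i)$. We call $\varphi(x)-y$ the *depth* of the point $(x,y)$.

### 2.1 The estimators and their knots

Fix $p\ge2$. For a finite set $T\subset(0,1)$, let $\mathcal S(T)$ be the space of $C^{p-1}$ splines of degree $p$ on $[0,1]$ with knots in $T$. Let $\mathcal K_0$ be the set of nonnegative continuous functions on $[0,1]$, let $\mathcal K_1$ consist of its nondecreasing members, and let $\mathcal K_2$ consist of the concave members of $\mathcal K_1$. For $j=0,1,2$, let $\hat\varphi_{j,T}$ be any measurable solution of
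$$
\text{minimize }\int_0^1 s\quad\text{over } s\in\mathcal S(T)\cap\mathcal K_j\text{ with } s(x_i)\ge y_i,\ 1\le i\le n .
$$
These are the unconstrained, monotone and concave fits of Daouia *et al.* (2013), except that we add the requirement $s\ge0$. It makes the problem solvable for every $T$, and for $j=1,2$ it is the single constraint $s(0)\ge0$.

We consider two kinds of knots. First, for each $k\ge1$, let $T_k$ be a deterministic set that cuts $[0,1]$ into $k$ intervals, the longest at most $M$ times the shortest. We write $\hat\varphi_{j,k}$ for $\hat\varphi_{j,T_k}$.

Second, let $D$ be the DEA estimator, that is, the least nondecreasing concave function on $[\min_i x_i,1]$ lying above the data. We set $D=0$ to the left of $\min_i x_i$. The *DEA points* are the observations on its graph, and $\mathcal D$ is the set of their abscissae in $(0,1)$. For $p=2$ and $p=3$, the fit $\hat\varphi_{2,\mathcal D}$ corresponds to the estimators QS-C and CS-C of Daouia *et al.* (2013).

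### 2.2 Approximation from above

Fix an integer $r$ with $2\le r\le p+1$, and let $1\le q\le\infty$ and $L\ge3$. Let $\mathcal W$ be the set of $\varphi$ such that $\varphi^{(r-1)}$ is absolutely continuous, $\|\varphi\|_\infty\le L$ and $\|\varphi^{(r)}\|_q\le L$. Put
$$
\rho=r-1/q .
$$
The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters, and $u\asymp v$ means $cv\le u\le Cv$.

The cost of covering $\varphi$ with a spline of the required shape is
$$
\mathcal E_j(\varphi,k)=\inf\Big\{\int_0^1(s-\varphi):\ s\in\mathcal S(T_k)\cap\mathcal K_j,\ s\ge\varphi\Big\}.
$$

**Proposition 1.** *For $j=0,1$ and $\varphi\in\mathcal W\cap\mathcal K_j$, we have $\mathcal E_j(\varphi,k)\le Ck^{-r}$.*

**Proposition 2.** *We have $\sup\{\mathcal E_2(\varphi,k):\varphi\in\mathcal W\cap\mathcal K_2\}\asymp k^{-\rho}$.*

The difference is visible at a sharp bend between two straight pieces. A spline cannot turn as quickly as the frontier, so it must rise above one of the two lines. An unconstrained spline can come down again within a few knots. For a concave spline, the excess over a line is itself concave, so an overshoot at one point spreads along the whole straight piece.

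## 3 Rates of convergence

We use the following conditions.

**(A1)** For every interval $J\subset[0,1]$ and every $0<t\le1$,
$$
a|J|t^\gamma\le\mathbb P\big(x_1\in J,\ \varphi(x_1)-y_1\le t\big)\le A|J|t^\gamma ,
$$
where $\gamma>0$, $0<a\le1$ and $A\ge2^\gamma$ are fixed.

**(A2)** $\varphi\in\mathcal W$.

Condition (A1) is a uniform, two-sided form of the sharpness condition of Daouia *et al.* (2013). The case $\gamma=1$ corresponds to a density that jumps at the frontier. For $\varphi\ge1$, (A1) holds in the *reference model*, where $x_i$ is uniform, $y_i=\varphi(x_i)-z_i$, and $z_i$ is independent of $x_i$ with $\mathbb P(z_i\le t)=t^\gamma$ on $[0,1]$.

Let $\mathcal P_j$ be the set of distributions satisfying (A1) and (A2) with $\varphi\in\mathcal K_j$, and write
$$
\psi_n(\beta)=n^{-\beta/(\beta\gamma+1)} .
$$
All statements below are for sufficiently large $n$. The first says that monotonicity costs nothing in rate.

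**Theorem 1.** *If $k\asymp n^{1/(r\gamma+1)}$, then for $j=0,1$,*
$$
\sup_{\mathcal P_j}\mathbb E\|\hat\varphi_{j,k}-\varphi\|_1\le C\psi_n(r).
$$
*Every estimator $\hat\varphi$ satisfies $\sup_{\mathcal P_2}\mathbb E\|\hat\varphi-\varphi\|_1\ge c\,\psi_n(r)$.*

Since $\mathcal P_2\subset\mathcal P_1$, the monotone fit is also rate optimal over concave frontiers. The next theorem shows that the concave fit is not, when $r\ge3$ and $q<\infty$.

**Theorem 2.** *Let $r\ge3$. Then*
$$
c\,\psi_n(\rho)\le\sup_{\mathcal P_2}\mathbb E\inf_{k\ge1}\|\hat\varphi_{2,k}-\varphi\|_1\le\inf_{k\ge1}\sup_{\mathcal P_2}\mathbb E\|\hat\varphi_{2,k}-\varphi\|_1\le C\psi_n(\rho).
$$
*Moreover, there is a distribution in $\mathcal P_2$, not depending on $n$, for which*
$$
\mathbb E\inf_{k\ge1}\|\hat\varphi_{2,k}-\varphi\|_1\ge c\,\psi_n(\rho)(\log n)^{-4-2\gamma}.
$$

The infimum in the lower bounds is inside the expectation. They therefore apply to AIC, BIC and every other rule for choosing $k$.

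One might hope that the DEA points, which gather where the frontier bends, would be better knots.

**Theorem 3.** *Let $\beta=\min(\rho,2)$. Then*
$$
c\,\psi_n(\beta)\le\sup_{\mathcal P_2}\mathbb E\|\hat\varphi_{2,\mathcal D}-\varphi\|_1\le C\{\psi_n(\beta)+n^{-1}\},\tag{1}
$$
*and*
$$
\sup_{\mathcal P_2}\mathbb E\min_{T\subset\mathcal D}\|\hat\varphi_{2,T}-\varphi\|_1\ge c\,\psi_n(\rho).\tag{2}
$$

The two sides of (1) have the same order when $\gamma\ge1-1/\beta$, and so always when $\gamma\ge1/2$. The slowest of these rates occurs at very simple frontiers.

**Corollary 1.** *Let $\varphi\in\mathcal K_2$ be a fixed piecewise linear function with finitely many corners, at least one, and with $\varphi\ge1$. In the reference model, for every $\gamma>0$,*
$$
\mathbb E\|\hat\varphi_{2,\mathcal D}-\varphi\|_1\asymp n^{-1/(\gamma+1)},
$$
*with constants depending on $\varphi$.*

**Remark 1.** Under (A1), DEA itself satisfies
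$$
\mathbb E\|D-\varphi\|_1\le C\{\psi_n(2)+n^{-1}\}\tag{3}
$$
uniformly over frontiers in $\mathcal K_2$ with bounded values and slopes. This is the familiar DEA rate; a short proof is included in Section A.6. Thus, in Corollary 1, smoothing DEA loses a power of $n$.

**Remark 2.** Since $\hat\varphi_{2,k}\ge D$, we have $\|\hat\varphi_{2,k}-\varphi\|_1\le\mathcal E_2(\varphi,k)+2\|D-\varphi\|_1$. For $r=2$, a very fine mesh therefore recovers the bound (3). This is why Theorem 2 assumes $r\ge3$.

For cubic splines and $\gamma=1$, the worst-case risks over $\mathcal P_2$ are of order $n^{-e}$, with the following exponents $e$.

| $(r,q)$ | (2,1) | (2,2) | (3,1) | (3,2) | (4,1) | (4,2) |
|---|---|---|---|---|---|---|
| Monotone fit (minimax) | 2/3 | 2/3 | 3/4 | 3/4 | 4/5 | 4/5 |
| Concave fit, best deterministic $k$ | 2/3 | 2/3 | 2/3 | 5/7 | 3/4 | 7/9 |
| Concave fit, DEA knots | 1/2 | 3/5 | 2/3 | 2/3 | 2/3 | 2/3 |

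## 4 A concave envelope with the minimax rate

Concavity, envelopment and the optimal rate can be had together if the estimate may leave the spline space. First compute the monotone fit $\hat\varphi_{1,k}$, and let $g$ be an element of $\mathcal S(T_k)\cap\mathcal K_2$ closest to it in $L_1$. Some observations may lie above $g$. Then let $\bar\varphi$ be the least nondecreasing concave function above both $g$ and the data. In other words, apply DEA to the data together with the graph of $g$.

**Theorem 4.** *If $k\asymp n^{1/(r\gamma+1)}$, then $\sup_{\mathcal P_2}\mathbb E\|\bar\varphi-\varphi\|_1\le C\psi_n(r)$.*

The estimate $\bar\varphi$ may have corners at observations that lie above $g$.

## 5 Conclusion

For least-area spline envelopes under $L_1$ loss, monotonicity preserves the minimax rate over the Sobolev balls considered here. Concavity turns a local overshoot into a global one. On quasi-uniform knots with $r\ge3$ it costs $1/q$ derivatives, and on knots chosen among the DEA points it costs at least as much. Where sharp bends between straight pieces are plausible, as with capacity limits, our results favor imposing concavity in a second step.

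These results concern orders of magnitude. They are compatible with the gains over DEA in the simulations of Daouia *et al.* (2013), whose frontiers have no corners. We have not determined the constants, or whether the term $n^{-1}$ in (1) is needed when $\gamma<1-1/\beta$.

## Appendix

We write $f_-=\max(-f,0)$. We use Markov's inequality and the equivalence of norms on polynomials of bounded degree without further comment. Functions in $\mathcal W$ satisfy $\|\varphi^{(l)}\|_\infty\le C$ for $l<r$. We fix a symmetric $C^\infty$ probability density $\chi$ supported in $[-1,1]$.

Two facts about splines are needed.

*Blending* (Beatson (1982), Lemma 3.2; see also Kopotun *et al.* (2008), Lemma 3.4). Let $Q,Q'$ be polynomials of degree at most $d\ge1$, and let $u_0<\dots<u_{2d^2}$. There is a $C^{d-1}$ spline of degree $d$ with these knots that equals $Q$ to the left of $u_0$, equals $Q'$ to the right of $u_{2d^2}$, and lies between $Q$ and $Q'$ everywhere. For $d=0$, a step function does the same.

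*Schoenberg's operator* (de Boor (2001), Chapter XI). Let $B_l$ be the normalized B-splines of $\mathcal S(T)$, with boundary knots of full multiplicity, and let $\xi_l\in\operatorname{supp}B_l$ be their knot averages. The positive operator $\mathcal Vf=\sum_lf(\xi_l)B_l$ reproduces affine functions and preserves monotonicity and concavity. By Jensen's inequality, $\mathcal Vf\le f$ for concave $f$.

### A.1 Proof of Proposition 1

For $k<2p^2$, the constant spline $L$ gives the upper bounds in both propositions. So let $k\ge2p^2$ and $h=1/k$. Group the knot intervals into consecutive blocks $J_i=[\tau_{i-1},\tau_i]$, $1\le i\le m$, each made of between $2p^2$ and $4p^2$ intervals. Put $N_i=J_{i-1}\cup J_i\cup J_{i+1}$, omitting blocks that do not exist.

Let $j\in\{1,2\}$, and let $\varphi\in\mathcal K_j$ have an absolutely continuous derivative of order $r-1$. We may assume that $\varphi$ is not a polynomial of degree less than $r$. Define
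$$
e_i=C_0h^{r-j-1}\sum_{l=1}^m2^{-|i-l|}\int_{J_l}|\varphi^{(r)}| ,
$$
where $C_0$ is a large constant. Then $1/2\le e_i/e_{i+1}\le2$.

**Lemma 1.** *Let $f=(-1)^{j-1}\varphi^{(j)}\ge0$. There is a spline $u\ge0$ of degree $p-j$, with simple knots in $T_k$, such that $w=f-u$ satisfies:*

*(a) $\int_{J_i}|w|\le Che_i$;*

*(b) $\int_{J_i}w\ell\ge0$ for every affine function $\ell$ that is nonnegative on $J_i$;*

*(c) $\int_{J_{i-1}}w_-\le\int_{J_i}w$ for $i\ge2$.*

*Proof.* If $r=j$, take $u=0$. Otherwise, raising a Taylor polynomial by a constant gives a polynomial $P_i$ of degree at most $r-j-1\le p-j$ with $0\le P_i-f\le e_i$ on $N_i$. Put $b_i=e_i+\max_{N_i}P_i$. Comparing $P_i$ and $P_{i+1}$ on $J_i$ shows that $b_i\asymp b_{i+1}$.

For a large constant $K$, set
$$
\theta_i=\min(1,Ke_i/b_i),\qquad Q_i=(1-\theta_i)P_i .
$$
Let $u$ blend $Q_i$ into $Q_{i+1}$ on $J_i$ for $i<m$, and let $u=Q_m$ on $J_m$. The pieces join with the required smoothness, and $u\ge0$. On $N_l$ we have $f-Q_l=\theta_lf-(1-\theta_l)(P_l-f)$, so
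$$
\theta_lf-e_l\le f-Q_l\le Ke_l .\tag{A.1}
$$
Hence $-2e_i\le w\le2Ke_i$ on $J_i$, which gives (a).

If $\theta_l=1$ whenever $|l-i|\le1$, then $w=f\ge0$ on $J_{i-1}\cup J_i$, and (b) and (c) hold.

Otherwise $Ke_l/b_l\le C$ whenever $|l-i|\le1$. Here and in the rest of this proof the constants do not depend on $K$. These $\theta_l$ are then all at least $\theta=cKe_i/b_i$, and $\max_{N_i}P_i\ge b_i/2$ for large $K$. By (A.1), $w\ge\theta P_i-3e_i$ on $J_i$. Since $P_i\ge0$, we have $\int_{J_i}P_i\ell\ge cb_i\int_{J_i}\ell$. Therefore
$$
\int_{J_i}w\ell\ge(cK-3)e_i\int_{J_i}\ell .
$$
As $\int_{J_{i-1}}w_-\le Ce_i|J_i|$, both (b) and (c) hold once $K$ is large. ∎

Now take $j=1$. Put $U(x)=\int_0^xu$ and $H=\varphi-U$, so that $H'=w$. Let $H_i=H(\tau_i)$ for $i\le m$, and let $H_{m+1}=H_{m+2}=H_m+\int_{J_m}w_-$. By (b), this sequence is nondecreasing. By (c), for $x\in J_i$,
$$
H(x)\le H_i+\int_{J_i}w_-\le H_{i+1}.
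$$
Choose a nondecreasing $V\in\mathcal S(T_k)$ with $V(\tau_i)=H_{i+2}$ for $0\le i\le m$. To do so, let $V'$ on each block be a nonnegative multiple of a B-spline of degree $p-1$ supported in that block. On $J_i$, (a) gives
$$
0\le V-H\le H_{i+2}-H\le Che_i .
$$
Thus $s=U+V$ is nondecreasing, lies above $\varphi$, and satisfies
$$
\int_0^1(s-\varphi)\le Ch^2\sum_ie_i\le Ch^r\|\varphi^{(r)}\|_1 .
$$
For $j=0$, apply this to the nondecreasing function $\varphi(x)+Cx$ and subtract $Cx$. ∎

### A.2 Proof of Proposition 2

*Upper bound.* Use Lemma 1 with $j=2$. Define $U$ by $U''=-u$ and $U(0)=U'(1)=0$, so that $U\in\mathcal S(T_k)\cap\mathcal K_2$. Let $H=\varphi-U$, and let $\bar H$ interpolate $H$ linearly at the $\tau_i$.

Since $H''=-w$, (b) shows that the slope of $\bar H$ on $J_i$ is at most $H'(\tau_{i-1})$ and at least $H'(\tau_i)$. Also $H'(1)\ge0$ and $H(0)\ge0$. Hence $\bar H\in\mathcal K_2$, and
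$$
s_0=U+\mathcal V\bar H\in\mathcal S(T_k)\cap\mathcal K_2 .
$$
By (a), $H$ is within $Ch^2e_i$ of an affine function on $N_i$. The same then holds for $\bar H$ on $N_i$, and for $\mathcal V\bar H$ on $J_i$. So $|s_0-\varphi|\le Ch^2e_i$ on $J_i$, and summing gives
$$
\|s_0-\varphi\|_1\le Ck^{-r}\|\varphi^{(r)}\|_1 .\tag{A.2}
$$
Adding the constant $\|s_0-\varphi\|_\infty$ to $s_0$ gives
$$
\mathcal E_2(\varphi,k)\le Ck^{1-r}\sup_{|J|\le1/k}\int_J|\varphi^{(r)}| ,\tag{A.3}
$$
where $J$ ranges over intervals. Neither bound requires $\varphi\in\mathcal W$. For $\varphi\in\mathcal W$, Hölder's inequality bounds (A.3) by $Ck^{-\rho}$.

*Lower bound.* Let $\varepsilon\in(0,1/4)$. We say that $\varphi$ has a $(\Delta,b,\lambda)$-*corner* at $x_0$ if $0<4b\le\lambda$, $[x_0-\lambda,x_0+\lambda]\subset[0,1]$, and the following holds. There are affine functions $\ell_-,\ell_+$ meeting at $x_0$, with $\ell_-'-\ell_+'=\Delta>0$, whose minimum $W$ satisfies
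$$
W-\tfrac12\varepsilon\Delta b\le\varphi\le W\ \text{ for }|x-x_0|\le\lambda,\qquad\varphi=W\ \text{ for }\tfrac12\lambda\le|x-x_0|\le\lambda .
$$
The *tip* of the corner is the set of points with $|x-x_0|\le\varepsilon b$ and depth in $[0,\varepsilon\Delta b/2]$.

**Lemma 2.** *The following holds for a sufficiently small $\varepsilon=\varepsilon(p)$. Suppose that $\varphi$ has such a corner, and that $s\in\mathcal S(T)$ is concave, where $T$ has at most one point in $(x_0-2b,x_0+2b)$. If $s(x^*)\ge y^*$ for some point $(x^*,y^*)$ of the tip, then $\|s-\varphi\|_1\ge\varepsilon\lambda\Delta b$.*

*Proof.* Suppose not, and put $\eta=\varepsilon\Delta b$. Cut $[x_0+\lambda/2,x_0+\lambda]$ into five equal parts. The first, third and fifth contain points $u_1,u_2,u_3$ at which the concave function $v=s-\ell_+$ satisfies $|v|\le10\eta$.

A concave function lies below a secant outside the two points defining it. The secants through $u_1,u_2$ and through $u_2,u_3$ therefore give $v\le C\eta$ on $[x_0-\lambda,x_0+\lambda]$. Also $v(x^*)\ge-2\eta$, so $v\ge-10\eta$ on $[x^*,u_1]$. The same arguments apply to $s-\ell_-$, and together they give
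$$
|s-W|\le C_1\varepsilon\Delta b\quad\text{on }[x_0-2b,x_0+2b].
$$
In particular $|s-\ell_-|\le C\Delta b$ there. Each point of $[x_0-b,x_0+b]$ lies in a subinterval of $[x_0-2b,x_0+2b]$ of length $b$ on which $s$ is a polynomial. Hence $|s''|\le C_2\Delta/b$ almost everywhere on $[x_0-b,x_0+b]$. Here $C_1$ and $C_2\ge1$ depend only on $p$.

Comparing the second differences of $W$ and $s$ at $x_0$, with step $\kappa b$ and $\kappa=1/(2C_2)$, gives
$$
\kappa\Delta b\le4C_1\varepsilon\Delta b+C_2\kappa^2\Delta b .
$$
This is false if $\varepsilon<1/(16C_1C_2)$. ∎

We fix this $\varepsilon$. Smooth corners are supplied by
$$
\Phi(x)=\Delta\int\min\big(x,\ x_0+\tfrac12\varepsilon bu\big)\chi(u)\,du .\tag{A.4}
$$
This function lies in $\mathcal K_2$ and has a $(\Delta,b,\lambda)$-corner, with $W(x)=\Delta\min(x,x_0)$. It equals $W$ for $|x-x_0|\ge\varepsilon b/2$, and
$$
\|\Phi\|_\infty\le\Delta,\qquad\|\Phi^{(r)}\|_q\le C\Delta b^{1-\rho}.
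$$
Take $x_0=\lambda=1/2$, $b=1/(8Mk)$ and $\Delta=cb^{\rho-1}$. Then $\Phi\in\mathcal W$, and the knots are at least $8b$ apart. Lemma 2 gives $\mathcal E_2(\Phi,k)\ge cb^\rho$. ∎

### A.3 Proof of Theorem 1

*Upper bound.* As in Girard *et al.* (2005), optimality controls the signed error and envelopment controls its negative part. For an interval $J$, let $Z(J)$ be the least depth of an observation with $x_i\in J$, or $\infty$ if there is none. By (A1), for $0<t\le1$,
$$
\mathbb P(Z(J)>t)\le e^{-an|J|t^\gamma},\qquad\mathbb E\min\{Z(J),1\}\le C(n|J|)^{-1/\gamma}.\tag{A.5}
$$

Cut each knot interval $I$ into $N$ equal cells, and let $Z_I$ be the largest value of $Z$ over these cells. Let $P_I$ be a Taylor polynomial of $\varphi$ of degree $r-1$, so that
$$
\delta_I=\max_I|\varphi-P_I|\le Ck^{1-r}\int_I|\varphi^{(r)}| .
$$
On $I$, the function $v=\hat\varphi_{j,k}-P_I$ is a polynomial, and $v\ge-Z_I-\delta_I$ at some point of each cell. Since $\max_I|v'|\le C|I|^{-2}\int_I|v|$, a large constant $N$ ensures that
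$$
\int_Iv_-\le|I|(Z_I+\delta_I)+\tfrac14\int_I|v| .
$$
Using $|v|=v+2v_-$, we get $\int_I|v|\le2\int_Iv+4|I|(Z_I+\delta_I)$. Optimality gives $\int(\hat\varphi_{j,k}-\varphi)\le\mathcal E_j(\varphi,k)$, so summing over $I$ yields
$$
\|\hat\varphi_{j,k}-\varphi\|_1\le2\mathcal E_j(\varphi,k)+4\sum_I|I|Z_I+Ck^{-r}.
$$
The error never exceeds $2L$, because the fit is nonnegative and the constant $L$ is feasible. We use this when some $Z_I>1$. Then (A.5) gives, for $j=0,1,2$,
$$
\mathbb E\|\hat\varphi_{j,k}-\varphi\|_1\le2\mathcal E_j(\varphi,k)+C\{k^{-r}+(k/n)^{1/\gamma}+ke^{-cn/k}\}.\tag{A.6}
$$
Proposition 1 completes the upper bound.

*Lower bound.* This is the standard hypercube argument (cf. Härdle *et al.* (1995)). Put $\varphi_0(x)=2-(1-x)^2/2$ and $h=n^{-1/(r\gamma+1)}$. Take $m\asymp1/h$ bumps $g_l(x)=\kappa h^r\chi((x-u_l)/h)$ with disjoint supports in $[0,1/2]$.

For $\omega\in\{0,1\}^m$, let $g_\omega=\sum_l\omega_lg_l$ and $\varphi_\omega=\varphi_0-g_\omega$. For small $\kappa$, we have $\varphi_\omega\in\mathcal W\cap\mathcal K_2$ and $\varphi_\omega\ge1$. With $(x_i,z_i)$ as in the reference model, set
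$$
y_i=\varphi_\omega(x_i)-\max\{z_i/2,\ z_i-g_\omega(x_i)\}.
$$
The depth lies between $z_i/2$ and $z_i$, so (A1) holds. Changing $\omega_l$ alters $y_i$ only if $z_i<2g_l(x_i)$, which has probability at most $C/n$. The two samples thus coincide with probability at least $c$. Assouad's lemma gives the lower bound $cm\|g_1\|_1\asymp h^r$. ∎

### A.4 Proof of Theorem 2

Let $h=n^{-1/(\rho\gamma+1)}$, so that $h^\rho=\psi_n(\rho)$. The upper bound follows from (A.6) and Proposition 2 with $k\asymp1/h$.

For the lower bounds we use the reference model. Put
$$
\varphi_1(x)=2+c\{x-(x-\tfrac12)_+^{r+1}/(r+1)\},
$$
with $c$ small enough that $\varphi_1\le5/2$ and $|\varphi_1^{(r)}|\le1$. This function is affine on $[0,1/2]$. On $[3/4,1]$, both $\varphi_1'$ and $-\varphi_1''$ are bounded away from zero.

*Many knots.* Let $\varphi\in\mathcal W\cap\mathcal K_2$, with $\varphi\ge2$ and $\varphi-\varphi_1$ constant on $[3/4,1]$. Take $m\asymp1/h$ bumps $g_l(x)=\kappa h^\rho\chi((x-u_l)/h)$ with disjoint supports in $[3/4,1]$. Call $l$ *empty* if no observation has depth less than $g_l(x_i)$.

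The regions involved are disjoint and each has probability at most $C/n$. So each $l$ is empty with probability at least $c$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $cm$ indices are empty with probability $1-O(h)$.

The function $\varphi^\circ=\varphi-\sum_{l\text{ empty}}g_l$ lies above the data. Since $\rho\ge2$, it belongs to $\mathcal K_2$ for small $\kappa$. For $k\ge K/h$ with $K\ge1$, (A.3) gives
$$
\mathcal E_2(\varphi^\circ,k)\le Ck^{-\rho}+Ch^{\rho-r}k^{-r}\le CK^{-\rho}h^\rho .
$$
So, with probability $1-O(h)$, simultaneously for all $k\ge K/h$,
$$
\|\hat\varphi_{2,k}-\varphi\|_1\ge\int(\varphi-\varphi^\circ)-\mathcal E_2(\varphi^\circ,k)\ge(c-CK^{-\rho})h^\rho .\tag{A.7}
$$
The constants do not depend on $K$ or $\varphi$. Fix $K$ so that the last factor in parentheses is positive.

*Few knots.* Take $\varphi=\varphi_1+\Phi$, with $\Phi$ as in (A.4) and
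$$
x_0=\lambda=1/4,\qquad b=h/(4MK),\qquad\Delta=cb^{\rho-1}.
$$
For small $c$, this frontier meets the requirements of the previous step. Since $nb(\Delta b)^\gamma\asymp1$, the tip of its corner contains an observation with probability at least $c$. For $k<K/h$ the knots are more than $4b$ apart. On that event, Lemma 2 therefore gives $\|\hat\varphi_{2,k}-\varphi\|_1\ge ch^\rho$ for all such $k$.

Together with (A.7), the error is at least $ch^\rho$ for every $k$, with probability at least $c-O(h)$. This proves the first lower bound.

*A fixed frontier.* Take $\varphi=\varphi_1+\sum_{l\ge l_0}\Phi_l$, where $\Phi_l$ is (A.4) with
$$
x_0=1/l,\qquad b_l=2^{-l},\qquad\Delta_l=cl^{-2}b_l^{\rho-1}.
$$
Since $\|\Phi_l^{(r)}\|_q\le Ccl^{-2}$, we have $\varphi\in\mathcal W\cap\mathcal K_2$ for small $c$. For large $l_0$, the bound (A.7) applies, and $\varphi$ has a $(\Delta_l,b_l,1/(4l^2))$-corner at each $1/l$.

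Use the least $l$ with $b_l\le h/(4MK)$, so that $l\asymp\log n$. Its tip contains an observation with probability at least $cl^{-2\gamma}$, which is much larger than $h$. Lemma 2 then gives an error of at least $cl^{-4}h^\rho$ for all $k<K/h$. Combining this with (A.7) proves the last assertion. ∎

### A.5 Proof of the lower bounds in Theorem 3 and Corollary 1

We again use the reference model. Suppose that $\varphi$ has a $(\Delta,b,\lambda)$-corner with $\lambda$ fixed, $\Delta b\to0$ and $nb(\Delta b)^\gamma\asymp1$. Consider the event that:

- exactly one observation has $|x_i-x_0|\le2b$ and depth at most $\Delta b$, and it lies in the tip;
- for each sign, some observation has $2b<\pm(x_i-x_0)\le3b$ and depth at most $\varepsilon\Delta b/2$.

All the regions involved have probability of order $1/n$, so this event has probability at least $c$.

On the event, the middle and right observations lie at most $2\varepsilon\Delta b$ below $\ell_+$. The middle and left ones lie at most that far below $\ell_-$. Hence $D\ge\varphi-2\varepsilon\Delta b$ on $[x_0-2b,x_0+2b]$, and only the middle observation can be a DEA point there. Lemma 2 gives
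$$
\min_{T\subset\mathcal D}\|\hat\varphi_{2,T}-\varphi\|_1\ge\varepsilon\lambda\Delta b .
$$
For (2), take $\varphi=2+\Phi$ with $x_0=\lambda=1/2$, $b=n^{-1/(\rho\gamma+1)}$ and $\Delta=cb^{\rho-1}$. For Corollary 1, use a corner of the given frontier and $b=n^{-1/(\gamma+1)}$.

If $\rho\le2$, the lower bound in (1) follows from (2). If $\rho>2$, take the quadratic $\varphi_0$ of Section A.3 and $h=n^{-1/(2\gamma+1)}$. Place at least $c/h$ disjoint windows $[u,u+(p+3)h]$ in $[0,1/2]$. Call a window *good* if it has exactly $p+2$ observations of depth at most $h^2/8$, one in each of the regions
$$
|x-u-lh|\le h/4,\qquad h^2/16\le\text{depth}\le h^2/8,\qquad 1\le l\le p+2 .
$$
Each window is good with probability at least $c$.

Through any of these $p+2$ observations, draw the line parallel to the tangent of $\varphi_0$ at the same abscissa. It has positive slope and depth at most $h^2/8$, and it lies above $\varphi_0$ at distances of $h/2$ or more. It therefore covers all the data, so the observation is a DEA point.

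The B-spline $B$ on these $p+2$ knots thus belongs to $\mathcal S(\mathcal D)$. It satisfies $0\le B\le1$, $|B'|\le C/h$, $|B''|\le C/h^2$ and $\int B\ge h/2$. For small $\kappa$, subtracting $\kappa h^2B$ from $\varphi_0$ in every good window leaves a feasible spline. Hence
$$
\mathbb E\int(\varphi_0-\hat\varphi_{2,\mathcal D})\ge ch^2=c\,\psi_n(2).\qquad∎
$$

### A.6 Proof of the upper bounds in Theorem 3 and Corollary 1

Let $\nu$ be the measure $-\varphi''$ on $(0,1)$. We use only (A1), $\varphi\in\mathcal K_2$, $\varphi\le L$, and
$$
\nu(J)\le C|J|^{\beta-1}\quad\text{for all intervals }J\text{ of positive length},\tag{A.8}
$$
where $1\le\beta\le2$. This holds on $\mathcal P_2$ with $\beta=\min(\rho,2)$, and in Corollary 1 with $\beta=1$.

For $J=[u,v]$, let $\sigma(J)$ be the largest height of $\varphi$ above its chord over $J$. It increases with $J$. Green's formula, evaluated at the midpoint for the lower bound, gives
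$$
\tfrac12\int_J\min(x-u,v-x)\,\nu(dx)\le\sigma(J)\le\int_J\min(x-u,v-x)\,\nu(dx).\tag{A.9}
$$

We first prove (3). Let $h=n^{-1/(2\gamma+1)}$ and $w=\min(h,x,1-x)$. Interpolating between an observation on each side of $x$ gives
$$
\varphi(x)-D(x)\le L\min\{Z([x-w,x]),1\}+L\min\{Z([x,x+w]),1\}+w\,\nu((x-w,x+w)).
$$
The last term integrates to at most $Ch^2$. By (A.5), the expectations of the other two are at most $C\min\{1,(nw)^{-1/\gamma}\}$, which integrates to at most $C(h^2+n^{-1})$. This proves (3).

Since $\hat\varphi_{2,\mathcal D}\ge D$, it remains to show that
$$
\mathbb E\int(\hat\varphi_{2,\mathcal D}-\varphi)\le C\psi_n(\beta).\tag{A.10}
$$
The main step bounds the probability that the frontier bends where there are few DEA points. For $I=[u,u+d)$, write $I^*=(u-d,u+2d)$.

**Lemma 3.** *Fix an integer $m\ge1$ and $0<\alpha<\min\{1/\gamma,\,2/(\gamma+1)\}$. Let $I^*\subset[0,1]$, $\Delta=\nu(I)>0$ and $\Lambda=nd(\Delta d)^\gamma$. Then*
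$$
\mathbb P\big(\#(\mathcal D\cap I^*)\le m\big)\le C\Lambda^{-\alpha}.
$$

*Proof.* We may assume that $\Lambda$ is large. Put
$$
G=\log^2\Lambda,\qquad t(R)=\{G/(nR)\}^{1/\gamma},\qquad w=d\,(G/\Lambda)^{1/(\gamma+1)},
$$
so that $t(w)=\Delta w$. Let $R_i=4^i(4m+5)w$, and let $N$ be the largest index with $R_N<d$. Then $N\le C\log\Lambda$ and $4^{-N}\le Cw/d$. Since $\Delta d\le C$, all depth thresholds below are less than $1$.

The slopes between the left derivatives of $\varphi$ at $u+d$ and at $u$ form an interval of length $\Delta$. Let $\theta_1<\dots<\theta_{2m+1}$ cut it into equal parts of length $\Delta_0=\Delta/(2m+2)$. Let $\ell_l$ be the supporting line of $\varphi$ with slope $\theta_l$, and fix a point $u_l\in I$ where it touches $\varphi$.

By (A.5), outside an event of probability at most $CNe^{-aG/6}$, the following hold for every $l$:

(i) a fixed subinterval of $I$ of length $w$, with endpoint $u_l$, contains an observation $(x',y')$ of depth at most $\Delta w$, so that $y'\ge\ell_l(x')-2\Delta w$;

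(ii) each interval $u_l\pm[R_i/3,R_i/2]$, $1\le i\le N$, contains an observation of depth at most $t(R_i)$.

The excluded probability is smaller than any power of $1/\Lambda$. Assume from now on that (i) and (ii) hold and that $\#(\mathcal D\cap I^*)\le m$.

*Step 1: there is a sharp vertex near one of the $u_l$.* An observation maximizing $y-\theta_lx$ is a DEA point. By (i) its abscissa lies in $I^*$, because $\varphi\le\ell_l-\Delta_0d$ outside $I^*$ and $2\Delta w<\Delta_0d$.

Two of the $m+1$ slopes with odd index therefore share a maximizer, which is then a maximizer for all slopes between them. So for some even $l$, one DEA point $(x^*,y^*)$ is a maximizer for both $\theta_l-\Delta_0$ and $\theta_l+\Delta_0$. As $y^*\le\ell_l(x^*)$, this gives
$$
D(x)\le\ell_l(x)-\Delta_0|x-x^*|\qquad\text{for }x\ge\min_ix_i .\tag{A.11}
$$
Write $x_0=u_l$. Applying (A.11) at $x'$ yields $|x^*-x_0|\le R_0$.

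*Step 2: long edges have shallow endpoints.* On each side of $x_0$, call the set $R_{i-1}<|x-x_0|\le R_i$ the $i$th *shell*, for $1\le i\le N$. Consider a maximal run of shells $i+1,\dots,i'$ on the right that contain no point of $\mathcal D$. Attach to it the last DEA point $(\bar x,\bar y)$ with $\bar x\le x_0+R_i$. This point lies in shell $i$ if $i\ge1$, and within $R_0$ of $x_0$ if $i=0$.

On $[\bar x,x_0+R_{i'}]$ the function $D$ is affine, so $\varphi-D$ is concave and nonnegative. By (ii), it is at most $t(R_{i'})$ at some point of $x_0+[R_{i'}/3,R_{i'}/2]$. Concavity then gives
$$
\varphi-D\le3t(R_{i'})\quad\text{on }[\bar x,\ x_0+R_{i'}/3].\tag{A.12}
$$
The attached point therefore lies in the box
$$
|x-x_0|\le R_i,\qquad\text{depth}\le3t(R_{i'}).
$$
By (A1), the expected number of observations in this box is at most $CGR_i/R_{i'}$.

The same argument applies on the left. There $D$ is affine along the whole run, because $\min_ix_i$ is the abscissa of a DEA point and, by (ii), must lie to the left of the run.

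Different runs have different attached points, with one exception. Two runs with $i=0$, of outer radii $R_-$ on the left and $R_+$ on the right, may both be attached to $(x^*,y^*)$. Suppose this happens with $x^*\le x_0$. Then (A.11) and (A.12) at $x_0$ give $\Delta_0|x^*-x_0|\le3t(R_+)$, while the depth of the point is at most $3t(R_-)$. The expected number of observations in this smaller box is at most
$$
CG\,(w/R_-)(w/R_+)^{1/\gamma}.
$$
The case $x^*\ge x_0$ is symmetric.

*Step 3: counting.* The probability that given boxes contain distinct observations, one in each, is at most the product of their expected counts. On each side there are at most $m+1$ runs, and the product of their ratios $R_i/R_{i'}$ is at most $4^{m-N}$. With $\mu=\min(1,1/\gamma)$, the product of the expected counts is thus at most
$$
CG^{2m+2}4^{-N(1+\mu)}
$$
in every case. There are at most $C(2N+1)^m$ choices of $l$, of the occupied shells, and of the case. Since $(1+\mu)/(\gamma+1)=\min\{1/\gamma,2/(\gamma+1)\}>\alpha$, the lemma follows. ∎

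*A feasible spline.* Take the B-splines of $\mathcal S(\mathcal D)$. Let $J_l$ be the union of the supports of the $B_{l'}$ with $|l'-l|\le p$. Its interior contains at most $3p$ knots. Put $\sigma_l=\sigma(J_l)$. Let $F$ be the infimum of all nondecreasing affine functions that lie above $\varphi$ and above all the points $(\xi_l,\varphi(\xi_l)+\sigma_l)$.

For $x\in[0,1]$, let $J(x)$ be the convex hull of the $\xi_l$ with $B_l(x)>0$. Then $x\in J(x)\subset J_l$ for each such $l$. Since $\mathcal V$ reproduces the chord over $J(x)$,
$$
F(x)\ge\mathcal VF(x)\ge\mathcal V\varphi(x)+\sigma(J(x))\ge\varphi(x).
$$
So $\mathcal VF$ is feasible. To prove (A.10), it suffices to show that $\mathbb E\{F(x)-\varphi(x)\}\le C\psi_n(\beta)$ for each $x\in(0,1)$.

Fix $x$, and let $\ell$ be a supporting line of $\varphi$ at $x$. Raising $\ell$ until it covers all the lifted points gives
$$
F(x)-\varphi(x)\le\max\{\sigma_l:\ (\ell-\varphi)(\xi_l)<\sigma_l\},\tag{A.13}
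$$
where an empty maximum is zero. For any $l$ in this maximum, the interval $J_l'$ between $x$ and $\xi_l$ satisfies $\sigma(J_l')\le\sigma_l$.

*Reduction to deterministic intervals.* Put $b=n^{-1/(\beta\gamma+1)}$ and $\omega(d)=\max(d/b,b/d)^\eta$, with $\eta>0$ small. Below, $d\le1$ and $\delta$ run over integer powers of $2$. Note that $\sum_d1/\omega(d)\le C$. Say that a half-open dyadic interval $I$ has *type* $(d,\delta)$ if $|I|=d$ and $\delta/2<d\,\nu(I)\le\delta$. By (A.8), this forces $\delta\le Cd^\beta$.

Take $l$ as in (A.13). The maximal dyadic intervals $I$ with $I^*\subset J_l$ cover the interior of $J_l$. Each lies within $4|I|$ of an endpoint of $J_l$, so there are at most eight of each length. By (A.9), $\sigma_l\le4\sum_I|I|\nu(I)$. One of these intervals therefore has a type $(d,\delta)$ with
$$
\sigma_l\le C\omega(d)\delta .
$$
For this $I$ we also have $\#(\mathcal D\cap I^*)\le3p$.

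By (A.9) again, an interval $J$ that contains $N$ intervals of type $(d,\delta)$ has $\sigma(J)\ge(N-2)\delta/4$. Apply this to $J_l$ and to $J_l'$. It follows that at most $C\omega(d)$ intervals of this type lie between $x$ and $I$. So, for each type, $I$ belongs to a deterministic family of at most $C\omega(d)$ intervals.

Lemma 3 with $m=3p$ and (A.13) now give
$$
\mathbb E\{F(x)-\varphi(x)\}\le C\sum_d\omega(d)^2\sum_{\delta\le Cd^\beta}\delta\,\min\{1,(nd\delta^\gamma)^{-\alpha}\}.
$$
Since $\beta\le2$, we can choose $\alpha$ with
$$
\frac{\beta}{\beta\gamma+1}<\alpha<\min\Big\{\frac1\gamma,\frac2{\gamma+1}\Big\}.
$$
For $d\le b$, the inner sum is at most $Cb^\beta(d/b)^\beta$. For $d>b$, it is at most $Cb^\beta(d/b)^{\beta-\alpha(\beta\gamma+1)}$, because $\alpha\gamma<1$. The last exponent is negative. For small $\eta$, the sum over $d$ is therefore at most $Cb^\beta=C\psi_n(\beta)$, which proves (A.10). ∎

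### A.7 Proof of Theorem 4

By the definition of $g$ and (A.2),
$$
\|g-\varphi\|_1\le2\|\hat\varphi_{1,k}-\varphi\|_1+Ck^{-r}.
$$
In view of Theorem 1, it suffices to show that $\|\bar\varphi-\varphi\|_1\le2\|g-\varphi\|_1$.

Let $H=\max(g,\varphi)$, and let $\bar H$ be its least concave majorant. Then $\bar H$ is nondecreasing and covers $g$ and the data. So both $\bar\varphi$ and $\varphi$ lie between $\min(g,\varphi)$ and $\bar H$, and it is enough to prove
$$
\int(\bar H-H)\le\|g-\varphi\|_1 .
$$

On a component $(u,v)$ of $\{\bar H>H\}$, the function $\bar H$ is affine and meets $H$ at both ends. By concavity, it cannot meet the same one of $g$ and $\varphi$ at both ends. Thus $\bar H-g$ and $\bar H-\varphi$ are nonnegative convex functions on $[u,v]$ that vanish at opposite ends. Call them $f_1$ and $f_2$, in the order that makes $f_1(u)=f_2(v)=0$.

They take a common value $t$ at some $z\in(u,v)$. On $[u,z]$ we have $f_1(x)\le t(x-u)/(z-u)$ and $f_2\ge t$. Hence
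$$
\int_u^z(\bar H-H)=\int_u^zf_1\le\tfrac12t(z-u)\le\int_u^z|f_1-f_2|=\int_u^z|g-\varphi| .
$$
The same holds on $[z,v]$. Summing over the components completes the proof. ∎
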